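# How Peaked Must the Evidence Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The evidence approximation replaces an integral over hyperparameters by their most probable value. Wolpert (1993) showed that this can badly distort the posterior over weights, and left open whether the resulting *predictions* can be justified directly. This paper determines their worst-case error up to a constant factor. Take any network with bounded output, $N$ weights under one decay constant, and $m$ noisy examples generated by the hierarchical model. If the posterior of the log-hyperparameters has peak height $H$, the mean squared distance between the approximate and exact predictive distributions is at most a constant times $\sqrt{N/m}\,/H$. This holds at every sample size, with no assumption of linearity, smoothness, identifiability or posterior contraction. It extends to any number of decay constants, and a matching lower bound is proven. In particular, a peaked evidence justifies the predictions of every network when $N=O(m)$. With known noise this range cannot be enlarged: beyond it the peak can be arbitrarily narrow, and the model correct, while the predictions are off by a constant.

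## 1 THE EVIDENCE APPROXIMATION AND ITS PREDICTIONS

A training set $L$ consists of $m$ pairs $(x_i,y_i)$ with $y_i=f_{\mathbf w}(x_i)+\xi_i$. The inputs are i.i.d. from an arbitrary distribution, independently of everything else. A "network" will mean any measurable map $(\mathbf w,x)\mapsto f_{\mathbf w}(x)$. Except in theorem 2, outputs are bounded and scaled so that $|f|\le1$.

The weights fall into independent groups $\mathbf w_0,\mathbf w_1,\dots,\mathbf w_k$, with $k\ge1$. The group $\mathbf w_0$, which may be absent, has any size and any fixed prior. For $j\ge1$, group $j$ has $N_j\geq1$ weights and prior proportional to $\exp(-\alpha_jW_j)$, where $W_j$ is its sum of squares. The $\alpha_j$ have independent Gamma$(a_j,b_j)$ priors (shape and rate), as in (Neal 1996).

The noise values are i.i.d. with density proportional to $\exp(-\beta\xi^2)$. Two cases are treated together. Either $\beta$ is *known*, or it is *unknown* and independent of the weights and the $\alpha_j$. In the second case $\theta=\ln\beta$ has a compactly supported $C^1$ prior density $g$ with $\int g'^2/g<\infty$.

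Let $\gamma$ be the vector of logarithms of the unknown hyperparameters. At a fresh input $x$, the exact prediction is $q(y)=P(y\mid x,L)$. The evidence approximation (Gull 1989, MacKay 1992) uses $P(y\mid x,\gamma',L)$ instead, where $\gamma'$ maximizes $P(\gamma\mid L)$. Measure its error by

$$\Delta=\|P(\cdot\mid x,\gamma',L)-q\|,\qquad \|p\|\equiv\int dy\,(1+|y|)\,|p(y)| .$$

This bounds both the total variation distance and the difference between the two posterior averages of $f(x)$. All probabilities refer to the hierarchical model just described. So the question is what the approximation costs someone who believes that model.

Gull's justification was that $P(\gamma\mid L)$ is sharply peaked. Wolpert (1993) showed that this does not justify the approximate posterior over $\mathbf w$ (see also Wolpert and Strauss 1996). He closed by suggesting that one might instead bound the error in a quantity like the posterior average of $f$ directly. MacKay (1999) argued, from gaussian calculations, that this error is usually negligible.

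Later rigorous work uses special structure. Petrone et al. (2014), Rousseau and Szabó (2017) and Rizzelli et al. (2024) treat regimes where the posterior contracts on the truth. Lee and Deb (2026) treat linear regression without contraction, with fewer weights than examples. The closest model-free result I know is that of Poland and Hutter (2005). For a countable class in which the truth has prior mass $p$, they bound the squared errors of the most probable model, summed over all sample sizes, by $O(1/p)$, and show that this is sharp. That result does not cover continuous hyperparameters, gives no rate at a given $m$, and does not involve the shape of the evidence.

The answer found here depends on one number. Put $\nu_j=a_j+N_j/2$ and

$$R=\sqrt{\nu_1\cdots\nu_k},\qquad H=P(\gamma'\mid L),\qquad \Lambda=\frac{R}{H\sqrt m}. \tag{1}$$

Write $E[Z;\mathcal A]$ for the expectation of $Z$ times the indicator of $\mathcal A$. Theorems 1 and 3 together show that

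$$\sup_{\text{networks, input distributions}}E[\Delta^2;\ \Lambda\le\varepsilon]\ \asymp\ \min(1,\varepsilon) \tag{2}$$

over the range of $\varepsilon$ given in theorem 3.

Section 2 derives an exact formula for the approximate prediction. Section 3 uses it to prove the upper bound. Section 4 proves the lower bound and settles when a peaked evidence is enough. The analytic estimates are in the appendix. Throughout, $c$ and $C$ are positive constants that may change from line to line. Outside section 4 they depend only on the prior for $\beta$ (on its value, if it is known).

## 2 AN EXACT CALCULATION WITH DUMMY WEIGHTS

The difficulty is that $\gamma'$ is a single point, chosen from a continuum by looking at the data. A bound on the error at a typical $\gamma$ says nothing about it. The remedy is to write the prediction at *every* $\gamma$ as an average over an auxiliary variable.

Let $n=m+1$, count the test pair as example $n$, and let $\xi\in\mathbf R^n$ be the noise vector. Given $\gamma$, independently draw $D_j\sim\text{Gamma}(\nu_j+1,\alpha_j)$ for $j\geq1$ and $D_0\sim\text{Gamma}(n/2+1,\beta)$. One can think of these as sums of squares of dummy weights and dummy noise values, which never affect the data. Define

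$$S_j=\ln(b_j+W_j+D_j),\qquad s=|\xi|^2+D_0,\qquad S=(s,S_1,\dots,S_k).$$

Densities in $S$ are taken with respect to $dS=(ds/n)\,dS_1\cdots dS_k$. If $\beta$ is known, omit $s$ and every factor involving it.

The joint density of all the variables depends on $\gamma$ only through the factor

$$g(\theta)\,\beta^{n+1}e^{-\beta s}\prod_j\alpha_j^{2\nu_j+1}\exp(-\alpha_je^{S_j}). \tag{3}$$

So given $S$, the vector $\gamma$ is independent of the weights and of all $n$ examples. Its conditional density $K(\gamma\mid S)$ is (3), normalized. Write $r(S)=P(S\mid L)$ and $p_S(y)=P(y\mid x,S,L)$. For every $\gamma$ with $P(\gamma\mid L)>0$,

$$P(y\mid x,\gamma,L)=\int dS\;p_S(y)\,P(S\mid\gamma,L),\qquad P(S\mid\gamma,L)=\frac{K(\gamma\mid S)\,r(S)}{P(\gamma\mid L)} . \tag{4}$$

Set $(M,m_*)=(R,\sqrt m)$ if $\beta$ is known and $(M,m_*)=(R\sqrt m,\,m)$ if it is unknown. In both cases $\Lambda=M/(Hm_*)$. Roughly, $M$ is the height the peak would have if the weights were observed, and $M/H$ counts the distinguishable values of $\gamma$ under the actual peak.

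The appendix divides the pairs $(L,S)$ into "good" and "bad" ones, and proves the following for $m\ge200$.

**(i)** For good pairs, $\sup_\gamma K(\gamma\mid S)\le C(0.8)^kM$ and $r(S)\le C3^k\sup_\gamma P(\gamma\mid L)$.

**(ii)** For every $\gamma$ and $L$, $\int_{\rm good}dS\,K(\gamma\mid S)^2\le C(0.8)^kM$.

**(iii)** $E[\sup_\gamma K(\gamma\mid S);\ \text{bad}]\le CM/m$.

**(iv)** For any bounded interval $I$, with $h(t)=1/(1+\operatorname{dist}(t,I)^2)$,
$$E\big[h(\ln r(S))\,\|p_S-q\|^2;\ \text{good}\big]\le C(1+|I|)/m_* .$$

Statement (iv) is the main estimate. It says that being told $S$ hardly changes the prediction, whatever the network.

## 3 A SUFFICIENCY CONDITION FOR ACCURATE PREDICTION

In practice the peak is located only approximately, so the theorem allows for that.

**Theorem 1:** *Let $\kappa\ge1$, and let $\gamma'(L)$ be any measurable rule with $P(\gamma'\mid L)\ge\kappa^{-1}\sup_\gamma P(\gamma\mid L)$. For every network with $|f|\le1$, every input distribution, every $m$ and every $\varepsilon\ge1/m$,*
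$$E[\Delta^2;\ \Lambda\le\varepsilon]\le C(1+\ln\kappa)\,\varepsilon .$$
*The constant $C$ depends only on the prior for $\beta$.*

**Proof:** Since $\Delta\le C$ always, we may assume $m\ge200$. By (4), $\Delta\le\Delta_g+\Delta_b$, where the two terms are the integrals of $\|p_S-q\|\,P(S\mid\gamma',L)$ over good and bad $S$. The event $\Lambda\le\varepsilon$ is the event $H\ge H_0\equiv M/(m_*\varepsilon)$.

We have $\|p_S-q\|^2\le C+2\int y^2p_S$. By (4), its average under $P(S\mid\gamma',L)$ is at most $C$. Cauchy-Schwarz then gives
$$\Delta_b^2\le C\,P(\text{bad}\mid\gamma',L)\le\frac CH\,E\big[\sup_\gamma K(\gamma\mid S);\ \text{bad}\ \big|\ L\big].$$
By (iii), $E[\Delta_b^2;H\ge H_0]\le C\varepsilon$.

For $\Delta_g$, put $H_i=2^iH_0$ and consider the event $H_i\le H<2H_i$. Take $I=[\ln H_i,\ \ln(2C3^k\kappa H_i)]$, with $C\geq1$ the constant in (i), and let $h$ be as in (iv). By Cauchy-Schwarz,
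$$\Delta_g^2\le\frac1{H^2}\left[\int_{\rm good}dS\,\frac{K(\gamma'\mid S)^2\,r}{h(\ln r)}\right]\left[\int_{\rm good}dS\;r\,h(\ln r)\,\|p_S-q\|^2\right].$$

For good $S$ with $r\ge H_i$, (i) shows that $\ln r\in I$, so $h(\ln r)=1$. For $r<H_i$ we have $r/h(\ln r)\le H_i$, because $t(1+\ln^2t)$ is increasing. Hence $r/h(\ln r)\le r+H_i$ for all good $S$.

Also $\int dS\,K(\gamma'\mid S)\,r=H$. So by (i) and (ii) the first bracket is at most $C(0.8)^kMH$. By (iv) the second bracket has expectation at most $C(k+\ln\kappa)/m_*$. Therefore
$$E[\Delta_g^2;\ H_i\le H<2H_i]\le C(0.8)^k(k+\ln\kappa)\frac{M}{H_im_*}\le C(1+\ln\kappa)\,2^{-i}\varepsilon .$$
Sum over $i\ge0$. QED.

The theorem does not need the approximate posterior over $\mathbf w$ to resemble the exact one, and either may have any number of modes. Note also that $R$ counts only the weights whose decay constants are being tuned. If only the output layer is tuned, the size of the rest of the network does not enter.

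To get a sense of scale, take $k=1$ and $\beta$ unknown. MacKay's gaussian estimates give the peak widths of order $N_{\rm eff}^{-1/2}$ in $\ln\alpha$ and $m^{-1/2}$ in $\ln\beta$, where $N_{\rm eff}\le m/2$ is the number of well-determined weights. Whenever those estimates are right, $\Lambda$ is of order $\sqrt{N/N_{\rm eff}}\,/m$. This is small even for networks with far more weights than examples.

Networks with linear output units are unbounded. For them, small $\Lambda$ still suffices as long as the two predictions stay mostly in a bounded range.

**Theorem 2:** *Drop the assumption $|f|\le1$ from theorem 1. Let $t\ge1$ and $0<\delta\le1/2$. Let $\mathcal T$ be the event that both predictive distributions give $[-t,t]$ probability at least $1-\delta$, and let $\Delta_1$ be the $L^1$ distance between them. Then*
$$E[(\Delta_1-3\delta)_+^2;\ \mathcal T,\ \Lambda\le\varepsilon]\le e^{Ct^2}(1+\ln\kappa)\,\varepsilon .$$

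**Proof:** For a density $p$ let $[p]=\int_{-t}^t|p-c_pq|$, where $c_p=\int_{-t}^tp\big/\int_{-t}^tq$. This is convex in $p$ and at most 2. Statements (i) through (iii) do not use the bound on $f$. By theorem A.4, (iv) holds on $\mathcal T$ with $[p_S]$ in place of $\|p_S-q\|$ and $e^{Ct^2}$ in place of $C$. The proof of theorem 1 therefore applies to $[P(\cdot\mid x,\gamma',L)]$. On $\mathcal T$, this quantity is at least $\Delta_1-3\delta$. QED.

## 4 THE CONDITION CANNOT BE WEAKENED

Under a wide peak lie many distinguishable priors. One of them may, by chance, favor a wrong function that fits the noise. That function can carry little exact posterior mass and still raise a narrow spike in the evidence, which maximization then selects. The next proof builds such spikes out of random codes (Shannon 1948).

**Theorem 3:** *Fix $k$ and the hyperpriors, and let $\gamma'$ maximize $P(\gamma\mid L)$. There are constants $c,C$ with the following property. Suppose $m\ge C$, $R\le e^{cm}$ and $C/m_*\le\varepsilon\le R/m_*$. Then there are a network with $|f|\le1$ and an input distribution such that, with probability at least $c\min(1,\varepsilon)$, both $\Lambda\le\varepsilon$ and*
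$$E_x\Big(E[f(x)\mid\gamma',L]-E[f(x)\mid L]\Big)^2\ge\frac1{64}. \tag{5}$$

The lower end of the range of $\varepsilon$ corresponds to a peak of height of order $M$. The upper end corresponds to a peak of width of order 1 in each $\ln\alpha_j$, and of order $m^{-1/2}$ in $\ln\beta$ if $\beta$ is unknown.

**Proof:** Let $T=\lfloor c_1m_*\min(1,\varepsilon)\rfloor$, so that $T\le c_1R$. The constants $C_1,C_2,c_2,c_3,\tau$ below do not depend on $c_1$. We fix them first, then take $c_1$ small, and finally take the $C$ of the theorem large, which makes $T$ and $m$ large.

*Cells and blocks.* Write $\eta_j=\ln\alpha_j$ and $\omega_j=\ln[(b_j+W_j)/\nu_j]$. Given $\mathbf w$, the variables $\eta_j+\omega_j$ are independent. By Stirling's formula, the $j$th has density at $t$ between $c$ and $1$ times
$$\sqrt{\nu_j}\,\exp[-\nu_j(e^t-1-t)]. \tag{6}$$
So $\omega$ lies in a fixed cube with probability at least $1/2$. Cover that cube by at most $CR$ disjoint boxes with sides $\nu_j^{-1/2}$. For small $c$, the boxes of probability at least $c/R$ together have probability at least $1/4$. Call them *cells*. By (6), each cell $A$ has $\sup_\eta P(\eta\mid A)\ge cR$. Since $P(A)P(\eta\mid A)\le P(\eta)\le C$, it also has $P(A)\le C/R$.

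Group the cells into *full blocks* of $T$ cells each. For small $c_1$ these have total probability at least $1/8$. If $k=1$, group consecutive cells, and discard the blocks spanning a length greater than $C'T/R$. There are at most $CR/(C'T)$ of those, so for large $C'$ this discards probability at most $1/16$. All remaining $\mathbf w$ form one *spare block*.

*The network.* Let $\mathcal J$ be a set of consecutive positive integers, specified below, with $|\mathcal J|\asymp m_*$. Use $\mathbf w_0$ to generate $J$ uniform on $\mathcal J$, and then $i$ uniform on $\{1,\dots,2^J\}$. (If $N_1\ge2$, the direction of $\mathbf w_1$ can serve instead of $\mathbf w_0$.) If $\mathbf w$ lies in a cell $A$ of a full block $B$, call $u=(A,J,i)$ its *word*.

The input has a coordinate $x_B$ for each block and a coordinate $x_u$ for each word, all independent fair signs. Put $f_{\mathbf w}(x)=(x_B+x_u)/2$ on full blocks, and $f_{\mathbf w}(x)=x_B/2$ on the spare block. Stars will mark the true block and word.

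*Scores.* Let $\bar p$ be the marginal density of the $m$ training noise values. For $\sigma\in\{\pm1\}^m$ and $\tilde y\in\mathbf R^m$ define
$$\lambda=\frac{\bar p(\tilde y-\sigma/2)}{2^{-m}\sum_{\sigma'}\bar p(\tilde y-\sigma'/2)},\qquad \zeta=\frac{1}{\sqrt m}\sup_\theta P(\theta\mid\text{noise}=\tilde y-\sigma/2).$$
Put $\zeta=1$ if $\beta$ is known. For a word $u=(A,J,i)$ in block $B$, evaluate these with $\sigma$ the training values of $x_u$ and $\tilde y$ those of $y-x_B/2$. Set
$$Y_u=2^{-J}\lambda/|\mathcal J|,\qquad X_u=\zeta Y_u .$$
By Bayes' theorem,
$$P(\gamma,u\mid L,B)=\frac{P(A\mid B)\,P(\eta\mid A)\,Y_u\,P(\theta\mid u,L)}{Z},\qquad Z=\sum_{u\in B}P(A\mid B)\,Y_u, \tag{7}$$
where the $\theta$ factor is absent if $\beta$ is known. The maximum over $\theta$ of $Y_uP(\theta\mid u,L)$ is $X_uM/R$.

Let $Q$ be the law of $(\sigma,\tilde y)$ for the true word: $\sigma$ is uniform and $\tilde y=\sigma/2+\text{noise}$. Then $Q(\sigma\mid\tilde y)=2^{-m}\lambda$. By theorem A.1 with shape $m/2$, $E_Q\zeta^2\le C$, and $c_0\le\zeta\le C$ with probability $1-O(1/m)$ for some $c_0>0$.

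Call a word *light* if $X_u\le1$. Call it a *spike* if $\tau\le X_u<2\tau$ and $\zeta\ge c_0$, where $\tau\ge2$ is fixed below.

*The choice of $\mathcal J$.* If $\beta$ is known, $\log_2\lambda$ is under $Q$ a sum of $m$ i.i.d. terms with positive mean and finite variance. With probability at least $0.99$ it is within $C_0\sqrt m$ of its mean $\mu$, for a constant $C_0$. Let $\mathcal J$ be the integers in $[\mu-2C_0\sqrt m,\ \mu+40C_0\sqrt m]$.

If $\beta$ is unknown, let $\mathcal J=\{1,\dots,20m\}$. Here $\log_2\lambda\le m$ always. The event $\sigma\cdot\tilde y\ge m/4$ has probability at least $1-e^{-cm}$ under $Q$. It has probability at most $e^{-cm}$ under the product of the marginals of $Q$. Since $\lambda$ is the ratio of those two laws, $Q(\lambda\le e^{cm/2})\le2e^{-cm/2}$.

In both cases two things follow for large $m$. With $Q$-probability at least $0.98$, some $J\in\mathcal J$ would make $(\sigma,\tilde y)$ a spike. With probability at least $0.9$, the true word has $X_{u^*},Y_{u^*}\le1$. So by Markov's inequality, given that $B^*$ is full, with probability at least $0.8$ we have all of
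$$X_{u^*},Y_{u^*}\le1,\qquad E_Q[\zeta\mid\tilde y]\le C_1,\qquad Q(\text{some }J\in\mathcal J\text{ gives a spike}\mid\tilde y)\ge\tfrac12 . \tag{8}$$

*A false spike occurs.* Condition on $u^*$ and on the training values of $x_{B^*}$, $x_{u^*}$ and $y$, with (8) holding. The sign vectors of the other words are independent and uniform. Let $X^{(J)}=2^{-J}\lambda\zeta/|\mathcal J|$. For a cell $A$ of $B^*$ and a function $\Psi\ge0$, a change of measure shows that $E\sum_{u\in A,\,u\ne u^*}\Psi(X_u)$ lies between $1/2$ and $1$ times
$$E_Q\left[\frac{\zeta}{|\mathcal J|}\sum_{J\in\mathcal J}\frac{\Psi(X^{(J)})}{X^{(J)}}\ \middle|\ \tilde y\right].$$
The same holds if $\Psi$ also depends on $\zeta$. The $X^{(J)}$ form a geometric progression with ratio $1/2$. So for the false words of one cell:

- the expected number of spikes is at least $c_0/(8\tau|\mathcal J|)$;
- the expected number that are not light is at most $2C_1/|\mathcal J|$;
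- the sum of the light $X_u$ has mean at most $C_1$ and variance at most $2C_1/|\mathcal J|$;
- the sum of the $Y_u$ has mean at most 1.

For a false word $u\in B^*$, let $\mathcal E_u$ be the following event. The word $u$ is a spike, and the other false words of $B^*$ are all light, have $X$-sum at most $C_1+1$ in each cell, and contribute at most 4 to $Z$. By independence and the inequalities of Markov and Chebyshev,
$$P(\mathcal E_u)\ge P(u\text{ is a spike})\left(1-\frac{4C_1T}{|\mathcal J|}-\frac14\right)\ge\frac12P(u\text{ is a spike})$$
for small $c_1$. These events are disjoint. Removing the conditioning, with probability at least $cT/m_*$ the block $B^*$ is full, (8) holds, and some $\mathcal E_u$ occurs.

*Two exceptional events.* Being a spike is a function of $L$. The true $J$ is independent of the true $(\lambda,\zeta)$, and at most one $J$ gives a spike. Therefore
$$E\sum_{\text{spikes }u}P(u\mid L)=P(u^*\text{ is a spike})\le1/|\mathcal J|.$$
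So outside an event of probability $4/|\mathcal J|$, every spike has $P(u\mid L)\le1/4$.

Next let $\hat B$ maximize the inner product of the training values of $y$ and $x_B$. This product has mean $m/2$ for $B^*$ and mean 0 for the other blocks, with sub-gaussian fluctuations of order $\sqrt m$. So $P(\hat B\ne B^*)\le CRe^{-c'm}$, which is exponentially small if the $c$ in $R\le e^{cm}$ is small. Use Cauchy-Schwarz with $E\zeta^2\le C$, and then Markov's inequality. Outside an event of probability $o(1/m)$,
$$\hat B=B^*,\qquad E[(1+\zeta);\ B\ne\hat B\mid L]\le m^{-2}.$$
Here $B$ and $\zeta$ are computed from a posterior draw of $\mathbf w$ and its residuals. By (6), $\sup_\gamma P(\gamma\mid\mathbf w,L)\le M\zeta$. So the false blocks have posterior mass at most $m^{-2}$, and contribute at most $M/m^2$ to $P(\gamma\mid L)$ at any $\gamma$.

Since $T$ is large, removing these two exceptional events still leaves probability at least $cT/m_*\ge c\min(1,\varepsilon)$.

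*The maximization selects the spike.* Work on the remaining event, with spike $u$. We have $\sum_AP(A\mid B^*)P(\eta\mid A)\le P(\eta)/P(B^*)\le CR/T$. So the light words contribute at most $C_2M/(TZ)$ to the sum of (7) over words, at every $\gamma$. At its best $\gamma$, the spike contributes at least $c_2\tau M/(TZ)$.

Take $\tau=\max(2,4C_2/c_2)$. Then the light words of $B^*$ contribute at most $H/4$ to $P(\gamma'\mid L)$. Since $Z\le5+2\tau/c_0$, we also have $H\ge c_3M/T$. So the false blocks contribute at most $H/4$ as well, and $\Lambda\le T/(c_3m_*)\le\varepsilon$ once $c_1\le c_3$.

It follows that $P(u\mid\gamma',L)\ge1/2$, whereas $P(u\mid L)\le1/4$. Both posterior averages of $f$ are linear in the orthonormal coordinates of $x$, and their coefficients of $x_u$ differ by at least $1/8$. This gives (5). QED.

Theorems 1 and 3 prove (2). The left side of (5) is also the increase in posterior expected squared test error caused by the approximation.

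We can now say when Gull's condition is enough. The case of one decay constant and known noise, which Wolpert used as his main example, is settled in both directions.

**Theorem 4:** *Take $k=1$, fix the hyperpriors, and let $\gamma'$ maximize $P(\gamma\mid L)$. Let $m\to\infty$, with $N=N_1$ depending on $m$.*

*(a) If $N/m\to0$, then $\Delta\to0$ in probability for every sequence of networks.*

*(b) If $N/m$ is bounded, the same holds for every sequence of networks with $H\to\infty$ in probability.*

*(c) Let $\beta$ be known and $\ln N=o(m)$. If $N/m$ is bounded away from 0, there is a sequence of networks for which (5) holds with probability bounded away from 0. If $N/m\to\infty$, this can happen while $P(\gamma\mid L)$ puts mass $1-o(1)$ within $O(\sqrt{m/N})$ of $\gamma'$.*

**Proof:** For any box $V$, $P(H\le t)\le P(\gamma\notin V)+t\operatorname{vol}(V)$. So $1/H$ is bounded in probability, uniformly over networks. Hence $\Lambda\to0$ in probability in both (a) and (b), and theorem 1 applies.

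For (c), use theorem 3 with $\varepsilon=\min(1,R/\sqrt m)$. On the event constructed there, $B^*$ has posterior mass at least $1-m^{-2}$ and spans a length $O(T/R)=O(\sqrt{m/N})$. By (6), $\eta+\omega$ is of order $1/R=o(T/R)$ under the posterior. Finally, the spike supplies at least half of $H$, so its cell $A$ has $P(\gamma'\mid A)\ge\frac12\sup_\eta P(\eta\mid A)\ge cR$. By (6), $-\gamma'$ is then within $O(1/R)$ of that cell. QED.

## 5 CONCLUDING REMARKS

The dispute over the evidence approximation concerned two different quantities. For the posterior over weights, Wolpert's objections stand. For predictions, a peaked evidence does justify the approximation, for every network, provided the peak is higher than $R/\sqrt m$ by a large factor. With one decay constant and $N=O(m)$, any sharp peak will do. With many more weights, or with several decay constants, a peak can look sharp and still fall short.

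These results have limits. They average over data generated by the model, so they give no protection against a badly chosen prior. The constant in theorem 1 deteriorates as the smallest allowed noise level shrinks. The network in theorem 3 is artificial, with exponentially many inputs. It shows that no better guarantee holds for an arbitrary mapping from $\mathbf w$ to $f$, but whether standard architectures come close to this worst case remains open.

## Appendix

This appendix proves statements (i) through (iv) of section 2.

**Theorem A.1:** *Let $\theta$ have density $g$, and given $\theta$ let $s\sim\text{Gamma}(A,e^\theta)$ with $A\ge144$. Write $K_0(\theta\mid s)$ for the posterior, $z=(e^\theta s-A)/\sqrt A$, and $j(s)=E[(g'/g)^2\mid s]$. Then $\sup_\theta K_0\le2\sqrt A+2\sqrt{j(s)}$.*

*Call $s$ regular if $j(s)\le A$. Then $P(s\text{ irregular})\le C/A$ and $E[\sup_\theta K_0;\ s\text{ irregular}]\le C/\sqrt A$. For regular $s$,*
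$$(1+|z|)K_0\le20\sqrt A\ \text{ for all }\theta,\qquad\sup_\theta K_0\ge\sqrt A/32,\qquad s\le CA .$$

**Proof:** We have $\partial_\theta K_0=(g'/g-\sqrt A\,z)K_0$ and $\partial_\theta z=z+\sqrt A$. Let $\bar z^2=E[z^2\mid s]$. From $\int\partial_\theta(zK_0)\,d\theta=0$ we get $\bar z^2\le1+\bar z(1+\sqrt j)/\sqrt A$, so $\bar z\le2+\sqrt{j/A}$. Hence
$$\sup K_0\le\int|\partial_\theta K_0|\le\sqrt j+\sqrt A\,\bar z\le2\sqrt A+2\sqrt j .$$
The claims about irregular $s$ follow from $Ej=\int g'^2/g$.

For regular $s$ we have $\bar z\le3$, and
$$\sup|z|K_0\le\int|\partial_\theta(zK_0)|\le\bar z+\sqrt A+\bar z\sqrt j+\sqrt A\,\bar z^2\le16\sqrt A .$$
The interval $\{\theta:|z|\le6\}$ has posterior probability at least $3/4$ and length at most $24/\sqrt A$. So it contains a point of the support of $g$ with $K_0\ge\sqrt A/32$. At that point $e^\theta s\le3A/2$. QED.

Apply this to the $s$ of section 2, with $A=n+1$. Put $a=n/2$ and $v=a/(\beta D_0)$, which has mean 1 and variance $1/(a-1)$. Call $(L,S)$ **good** if $s$ is regular and $E[v\mid L,S]\le3$. If $\beta$ is known, every pair is good.

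**Theorem A.2:** *Statements (i), (ii) and (iii) hold, whether or not $f$ is bounded.*

**Proof:** By (3), $K=K_0\prod_jK_j$. Here $K_j$ is the density of the logarithm of a Gamma$(2\nu_j+1,1)$ variable, evaluated at $\ln\alpha_j+S_j$. Its maximum occurs at $\alpha_je^{S_j}=2\nu_j+1$. By Stirling's formula that maximum lies between $0.95$ and $1$ times $\sqrt{(2\nu_j+1)/2\pi}$.

Since $\nu_j\ge1/2$, both $\sup K_j$ and $\int K_j^2\,dS_j$ are at most $0.8\sqrt{\nu_j}$. By theorem A.1, for regular $s$ we have $K_0\le C\sqrt n/(1+|z|)$, and so $\int_{\rm regular}K_0^2\,ds/n\le C\sqrt n$. This proves (ii) and the first part of (i).

Statement (iii) follows from the bound for irregular $s$ in theorem A.1, together with Chebyshev's bound $P(E[v\mid L,S]>3)\le C/n$.

For the second part of (i), choose $\gamma$ to maximize $K(\gamma\mid S)$, and use $r(S)=P(\gamma\mid L)P(S\mid\gamma,L)/K(\gamma\mid S)$. Given $(\gamma,\mathbf w,\xi)$, the coordinates of $S$ are independent. A Gamma$(\nu+1,1)$ density is at most $(2\pi\nu)^{-1/2}$. So $S_j$ has conditional density at most $\alpha_je^{S_j}/\sqrt{2\pi\nu_j}\le3K_j$, and $s/n$ has conditional density at most $n\beta/\sqrt{\pi n}\le CK_0$. Averaging over $(\mathbf w,\xi)$ gives $P(S\mid\gamma,L)\le C3^kK(\gamma\mid S)$. QED.

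The next result is a localized relative of de Bruijn's identity (Stam 1959; see Guo et al. 2005 and Verdú 2010 for its meaning in estimation). The idea that averaging over the amount of noise removes exceptional behavior is familiar from, e.g., (Montanari 2008). Here the prior on $\beta$ does the averaging.

**Theorem A.3:** *Let $\ell=\ln P(S\mid L,x_n,y_n)$. For every continuous integrable $h\ge0$, whether or not $f$ is bounded,*
$$E\big[h(\ell)\,(\partial\ell/\partial y_n)^2\big]\le\frac C{m_*}\int h .$$

**Proof:** Let $\rho_0(\xi,s)$ be the joint density of $\xi$ and $s$. We first show that
$$\nabla_\xi^2\rho_0=4n\,\partial_s\rho_0+e_0,\qquad\int|e_0|\le Cn/m_* . \tag{9}$$
If $\beta$ is known there is no $s$ term, and $\nabla^2\rho_0/\rho_0=4\beta^2|\xi|^2-2n\beta$ has mean absolute value $O(\sqrt n)$.

If $\beta$ is unknown, the joint density of $(\xi,s,\beta)$ is $\varrho\propto g(\ln\beta)\,\beta^{n}e^{-\beta s}(s-|\xi|^2)_+^a$. Put $t=\beta|\xi|^2\sim\text{Gamma}(a,1)$, and recall that $a/v\sim\text{Gamma}(a+1,1)$. Direct differentiation gives
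$$\frac{\nabla^2\varrho}{\varrho}=4\beta\Big[-av+\Big(1-\frac1a\Big)tv^2\Big],\qquad\frac{\partial_s\varrho}{\varrho}=\beta(v-1),$$
$$\frac{\partial_\beta(\beta^2\varrho)}{\varrho}=\beta\Big[\frac{g'}g+2a+2-t-\frac av\Big].$$
Therefore
$$\frac{\nabla^2\varrho-4n\,\partial_s\varrho+4\,\partial_\beta(\beta^2\varrho)}{4\beta\varrho}=\frac{g'}g+2-\frac{tv^2}a+(t-a)(v^2-1)+\frac{a(v-1)^3}v .$$
The variables $(t-a)/\sqrt a$, $\sqrt a\,(v-1)$, $v$ and $1/v$ have bounded sixth moments for $a\ge100$. So the right side has bounded mean absolute value. Integrating over $\beta$ removes the $\partial_\beta$ term and proves (9).

Now fix the $n$ inputs. Let $\rho(\mathbf y,S)$ be the joint density of the outputs and $S$, and let $\bar\rho(\mathbf y)$ be its marginal, so that $e^\ell=\rho/\bar\rho$. The pair $(\xi,s)$ is independent of $(\mathbf w,S_1,\dots,S_k)$, so $\rho$ is a mixture of translates of $\rho_0$. Hence $\nabla_{\mathbf y}^2\rho=4n\,\partial_s\rho+e$ with $\int|e|\le Cn/m_*$. Integrating over $S$ gives $\int|\nabla^2\bar\rho|\le\int|e|$.

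By monotone convergence we may assume $h$ has compact support. Put $\phi(\ell)=\int_{-\infty}^\ell h(t)\,dt$ and $\psi(\ell)=\int_{-\infty}^\ell e^th(t)\,dt$. Then $0\le\phi\le\int h$ and $0\le\psi\le e^\ell\int h$, and both vanish near the zeros of $\rho$. Moreover
$$\nabla\cdot[\phi(\ell)\nabla\rho-\psi(\ell)\nabla\bar\rho]=h(\ell)\,\rho\,|\nabla\ell|^2+\phi(\ell)\nabla^2\rho-\psi(\ell)\nabla^2\bar\rho .$$

Integrate over $\mathbf y$ and $S$. The field in brackets is $C^1$ in $\mathbf y$ and integrable, so the left side contributes zero (insert a cutoff in $\mathbf y$ and let it expand). Also $\int\phi(\ell)\,\partial_s\rho\,ds=0$. Indeed the integrand is $\bar\rho$ times the $s$-derivative of a function of $e^\ell$, and $e^\ell\to0$ at both ends. Since $\int e^\ell\,dS=1$, we are left with
$$E[h(\ell)|\nabla\ell|^2]\le2\int h\int|e| .$$
Average over the inputs. The $n$ examples are exchangeable jointly with $S$, so each coordinate of $\nabla\ell$ contributes a fraction $1/n$ of the left side. QED.

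The last step converts derivatives into distances, by an integration by parts familiar from Stein's method (see Ley and Swan 2013).

**Theorem A.4:** *If $|f|\le1$, statement (iv) holds. For unbounded $f$, it holds with the expectation restricted to the event $\mathcal T$ of theorem 2, with $[p_S]$ in place of $\|p_S-q\|$, and with $e^{Ct^2}$ in place of $C$.*

**Proof:** Fix $x$ and a good pair $(L,S)$. Write $p=p_S$ and $d=\ln(p/q)$. By Bayes' theorem, $\ell=\ln r(S)+d(y)$.

First, $p\le C$ and $E[\xi_n^4\mid L,S]\le C$. This is clear if $\beta$ is known. Otherwise, given $(\mathbf w,\xi_1,\dots,\xi_m,S)$, the density of $\xi_n$ is proportional to $(s_1-\xi_n^2)_+^a$, where $s_1=s-\sum_{i\le m}\xi_i^2\in[D_0,s]$. Its maximum is at most $C\sqrt{a/s_1}\le C\sqrt v$, and its fourth moment is at most $C(s/a)^2$. Both claims now follow from goodness.

Suppose $|f|\le1$. Then $q$ is a mixture of gaussians with means in $[-1,1]$ and variances in a fixed compact subset of $(0,\infty)$. So $q(y)\ge ce^{-Cy^2}$, and $d\le C(1+y^2)$. Where $d<0$ we have $p\,d^2\le q$. Hence $\int p\,d^2\le C$.

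Take any $u$ with $|u(y)|\le1+|y|$, and let $U(y)=\int_y^\infty(u-\int uq)\,q$. Then $|U|\le Cq$. For $y\ge0$ this follows by bounding the tail of each gaussian component. For $y<0$, write $U$ as minus the integral over $(-\infty,y]$ and do the same. Integrating by parts,
$$\int u\,(p-q)=\int U\,(p/q)'\le C\int p\,|d'| .$$
The boundary terms vanish because they are at most $Cp$. So $\|p-q\|\le C\int p\,|d'|$.

For the $h$ in (iv), $1/h(\ell)\le2(1+d^2)/h(\ln r)$. Cauchy-Schwarz therefore gives
$$h(\ln r)\,\|p-q\|^2\le C\int p\,(1+d^2)\int p\,h(\ell)\,d'^2\le C\int p\,h(\ell)\,d'^2 .$$
Take expectations and apply theorem A.3, using $\int h=|I|+\pi$.

For unbounded $f$, on $\mathcal T$ we have $P(|f(x)|\le t+C\mid L)\ge1/4$. So $q\ge e^{-Ct^2}$ on $[-t,t]$, and $\int_{-t}^tp\,d^2\le Ct^4$. Since $c_p$ is an average of $p/q$ over that interval,
$$[p]\le\int_{-t}^t|(p/q)'|\le e^{Ct^2}\int_{-t}^tp\,|d'| .$$
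The same use of Cauchy-Schwarz and theorem A.3 finishes the proof. QED.
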